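# Taper: Robust Convex Optimization Beyond the Top Singular Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient filters such as Sever minimize a convex loss from $\varepsilon$-corrupted data with error $O(r\sigma_1\sqrt\varepsilon)$. Here $r$ is the radius of the domain and $\sigma_1$ is the largest singular value of the gradients. We determine how the error depends on the whole spectrum $\sigma_1\ge\sigma_2\ge\cdots$ when the convex loss is a surrogate for a bounded one, as in classification. A polynomial-time algorithm, Taper, achieves error
$$O\Big(\varepsilon+\min_k\big\{k\varepsilon+r\sigma_{k+1}\sqrt\varepsilon\big\}\Big).$$
Thus each large singular value costs only $O(\varepsilon)$, whatever its size and however its direction moves during training. For every spectrum, this bound is optimal up to one logarithmic factor among algorithms that make polynomially many calls to gradients or to a black-box learner. The lower bound is unconditional, and it holds although exhaustive search achieves error $O(\varepsilon)$.

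## 1 Introduction

A standard way to protect training from outliers is to inspect the matrix of per-example gradients. Diakonikolas, Kamath, Kane, Li, Steinhardt and Stewart [DKK+19] built the meta-algorithm Sever on this idea. For convex losses it has excess risk $O(r\sigma_1\sqrt\varepsilon)$, where $\sigma_1^2$ bounds the covariance of the clean gradients.

A single direction of high variance can make this guarantee vacuous. The first open problem in [DKK+19] asks for a method that exploits spectra with a few large values and many small ones. The second asks whether $\sqrt\varepsilon$ can be brought closer to $\varepsilon$ without Gaussian assumptions or sum-of-squares programs. Both are parts of one question: *given the spectrum of the gradients, how robust can an efficient general-purpose learner be?*

We answer this question for convex surrogates of bounded losses. The answer is governed by
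$$\Delta=\min_{0\le k\le d}\big\{k\varepsilon+r\sigma_{k+1}\sqrt\varepsilon\big\}.$$
Our algorithm, Taper, is:

- **Robust:** its error is $O(\varepsilon+\Delta)$, and it does not need to know the spectrum.
- **General:** it needs no smoothness, and its error involves no moments beyond the second. The singular vectors may depend arbitrarily on the parameters. The Lipschitz constant enters the running time and sample size only logarithmically.
- **Nearly optimal:** when $\Delta$ is well above $\varepsilon\log Q$, every algorithm making $Q$ black-box calls has error $\Omega(\min\{1,\Delta/\log Q\})$.

For $r=1$, the error bounds compare as follows.

| Spectrum | Sever | Taper |
|---|---|---|
| $\sigma_j=1$ | $\sqrt\varepsilon$ | $\sqrt\varepsilon$ |
| $k$ arbitrary values, the rest at most $\sigma$ | unbounded | $k\varepsilon+\sigma\sqrt\varepsilon$ |
| $\sigma_j=j^{-a}$ | $\sqrt\varepsilon$ | $\varepsilon^{1-1/(2+2a)}$ |
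| $\sigma_j=e^{-j}$ | $\sqrt\varepsilon$ | $\varepsilon\log(1/\varepsilon)$ |

In the first row, beating $\sqrt\varepsilon$ by a large constant factor takes $\exp(\Omega(d\sqrt\varepsilon))$ calls. So for black-box learners, the answer to the second open problem depends on the decay of the spectrum.

Taper does not try to make the outliers' effect small in the large directions. It ensures that their effect can be *imitated*, by slightly reweighting the clean examples. Every step is then close to a step on trimmed clean data.

### 1.1 Comparison to Prior Work

Robust gradient methods were introduced in [DKK+19, PSBR20]. Gao, Lowy, Zhou and Wright [GLZW25] obtained the minimax excess risk $\Theta(r\sigma_1\sqrt\varepsilon)$ for smooth risks, with a nearly optimal number of samples. Their bound depends on the top singular value alone.

For halfspaces, two other bounds are classical. The subsampling argument of Kearns and Li [KL93] gives error about $d\varepsilon$ on separable data. For unit vectors with margin $1/r$, the error is $O(r\varepsilon)$ [Ser03]. Sever's rate and the rate $d\varepsilon$ are the cases $k=0$ and $k=d$ of our bound, and Remark B.4 recovers the margin rate. We know of no earlier result that gives the dependence on the full spectrum.

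For mean estimation, errors below $\sqrt\varepsilon$ are known for subgaussian data through sum-of-squares [DHPT24]. Under bounded moments alone there is conditional evidence of a barrier [HL19], and recent improvements lose a power of $d$ [HT26]. Direction-dependent errors were studied by Lugosi and Mendelson [LM24] under a norm equivalence assumption. Chen and Cherapanamjeri [CC23] used Helly's theorem to obtain Mahalanobis error $O(\sqrt{d\varepsilon})$ for $\varepsilon=O(1/d)$, without an efficient algorithm.

We borrow several ideas.

- Treating a top eigenspace separately goes back to [LRV16]. Our first stage is the filter of [DKK+17], with the whitened subspace scores of [DKKLT21].
- Our second stage is a relative of the scatter estimators of Maronna and Tyler [Mar76, Tyl87], of Forster's transform [For02, HM13], and of outlier removal [DV04]. The closest use of such scalings is by Cherapanamjeri [Che24], who computes approximate centerpoints of depth $\Omega(1/d)$ in polynomial time.
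- Our lower bound hides a random subset, as do oracle lower bounds for submodular optimization [SF11].

The main new ingredient is the imitation guarantee, Theorem 2.9.

## 2 Framework and Algorithm

### 2.1 Formal Setting

Let $\mathcal H\subset\mathbb R^d$ be the ball of radius $r$ around the origin, and let $p^*$ be a distribution over loss functions on $\mathcal H$. Throughout, $0<\varepsilon\le1/48$, and $\mathbb E_i$ denotes the average over $i\in[n]$.

**Definition 2.1 (Contamination).** An $\varepsilon$-corrupted sample $f_1,\dots,f_n$ is obtained from $n$ independent draws from $p^*$ by an adversary who sees all the draws and overwrites at most $\varepsilon n$ of them.

**Assumption 2.2.** Each $f$ in the support of $p^*$ is convex and nonnegative. At each $w\in\mathcal H$ it has a designated subgradient $\nabla f(w)$ of norm at most $L$. Let $\sigma_j(w)^2$ be the $j$th largest eigenvalue of $\operatorname{Cov}_{f\sim p^*}[\nabla f(w)]$. Then $\sigma_j(w)\le\sigma_j$ for all $j$ and $w$, where $\sigma_1\ge\dots\ge\sigma_d\ge\sigma_{d+1}=0$.

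We compare the *clipped risk* of the output with the best unclipped risk:
$$R(w)=\mathbb E_{f\sim p^*}\min\{f(w),1\},\qquad \mathrm{OPT}=\min_{w\in\mathcal H}\mathbb E_{f\sim p^*}f(w).$$
The clipped risk bounds the risk of every $[0,1]$-valued loss that $f$ dominates, such as classification error. Other clipping levels follow by rescaling.

Without clipping or a further assumption, dependence on $\sigma_1$ is unavoidable. To see this, take $d=1$. Let the loss be $s(r\pm w)$ with probability $\varepsilon/8$ and zero otherwise, for a fixed unknown sign. The adversary can usually erase every nonzero loss. This forces unclipped excess risk $\Omega(\varepsilon sr)=\Omega(r\sigma_1\sqrt\varepsilon)$.

**Definition 2.3 (Black-box access).** An *evaluation call* at $w$ returns $f_i(w)$ and $\nabla f_i(w)$ for all $i$. A *learner call* specifies weights $\lambda_i\ge0$ and a continuous convex function $h$. It returns an exact minimizer of $\sum_i\lambda_if_i+h$ over $\mathcal H$.

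Sever and robust gradient descent both work in this model. Taper uses only evaluation calls. In running times we count arithmetic operations and exact eigendecompositions.

### 2.2 Algorithm and Theory

Taper wraps a base optimizer, which may be the ellipsoid method or projected subgradient descent (Lemma A.1). It replaces each average gradient with the output of a routine called Aggregate.

> **Algorithm 1: Taper**$(f_{1:n},\varepsilon,r,L,\gamma)$
>
> 1. For each $k=1,\dots,d+1$, run the base optimizer with accuracy $\gamma$. When it queries $w$, set $g_i=\nabla f_i(w)$ and replace by zero each $g_i$ of norm above $L$. Answer with Aggregate$(g_{1:n},k,\eta)$, where $\eta=\min\{L,\gamma/(2r)\}$.
> 2. Let $W$ be the set of all queried points. Return the $w\in W$ that minimizes $\widehat R(w)$, the average of the values $f_i(w)$ clipped to $[0,1]$.

> **Algorithm 2: Aggregate**$(g_{1:n},k,\eta)$
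>
> *Filtering stage.*
>
> 1. Start with weights $c_i=1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_i\,c_ig_ig_i^\top$, with unit eigenvectors $u_j$ and with $\lambda_j=0$ for $j>d$. While $\lambda_{4k}>0$, set
> $$\tau_i=\sum_{j\le4k}\frac{\langle u_j,g_i\rangle^2}{\lambda_j},\qquad c_i\leftarrow c_i\Big(1-\frac{\tau_i}{\max_{l:\,c_l>0}\tau_l}\Big),$$
> and recompute the eigendecomposition.
> 2. Among the iterates with $\mathbb E_i(1-c_i)\le10\varepsilon$, keep one with the smallest $\lambda_{4k}$. Let $U$ be the span of its top $p=\min\{4k,d\}$ eigenvectors. Let $y_i$ be the projection of $c_ig_i$ onto $U$.
>
> *Tapering stage.*
>
> 3. For an invertible map $A$ on $U$, define
> $$a_i=\min\{1,1/\|Ay_i\|\},\qquad x_i=a_iAy_i,\qquad M=\mathbb E_i(1-a_i)x_ix_i^\top+\eta^2AA^\top.$$
> 4. Start with $A=I/L$. While $M$ has a unit eigenvector $v$ with eigenvalue $\mu\notin[2\varepsilon,4\varepsilon]$, set $A\leftarrow(I+(e^t-1)vv^\top)A$. Here $t=\varepsilon/8$ if $\mu<2\varepsilon$, and $t=-\varepsilon/8$ otherwise.
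> 5. Return $\widehat g=\mathbb E_i\,a_ic_ig_i$.

**Theoretical Guarantees.** Our main result holds for every spectrum.

**Theorem 2.4.** Suppose that Assumption 2.2 holds and that
$$n\ge\frac{Cd}{\varepsilon^2}\log\frac{d(1+Lr)}{\varepsilon}$$
for a sufficiently large absolute constant $C$. On an $\varepsilon$-corrupted sample, Taper with $\gamma=\varepsilon$ returns $\widehat w$ such that
$$\mathbb E\,R(\widehat w)\le\mathrm{OPT}+48(\varepsilon+\Delta).$$
With the ellipsoid method, it makes $O(d^3\log(2+Lr/\varepsilon))$ evaluation calls and runs in time $\operatorname{poly}(n,d,\log(2+Lr))$.

To state the lower bound, define
$$\Delta_m=\min_{0\le k\le d}\Big\{\frac{k\varepsilon}m+r\sigma_{k+1}\sqrt\varepsilon\Big\}\ \ge\ \frac\Delta m .$$

**Theorem 2.5.** Fix any $d,n,r,\varepsilon,Q$ and any spectrum $(\sigma_j)$. Let $m=\lceil8\ln(8Q+8)\rceil$, and suppose that $\Delta_m\ge8\varepsilon$. Consider any randomized algorithm that makes at most $Q$ evaluation and learner calls, with unlimited computation. There is a distribution satisfying Assumption 2.2 with $L=4d/r$ and $\mathrm{OPT}=0$, together with an adversary and a valid learner, on which
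$$\Pr\Big[R(\widehat w)\ge\frac{\min\{1,\Delta_m\}}{256}\Big]\ge\frac34 .$$

The obstacle is computational, since minimizing $\widehat R$ over a fine grid achieves $\mathrm{OPT}+O(\varepsilon)$ (Appendix B.3).

For a flat spectrum $\sigma_j=\sigma$, we have $\Delta_m=\min\{r\sigma\sqrt\varepsilon,\,d\varepsilon/m\}$. So if $8\varepsilon\le r\sigma\sqrt\varepsilon\le1$, Sever's rate is optimal up to a constant until the number of calls is exponential in $d\sqrt\varepsilon/(r\sigma)$.

The top singular values also disappear from the *unclipped* excess risk, provided that noisy directions are also curved. As in [DKK+19], we state this under deterministic conditions on the good examples.

**Theorem 2.6.** Let $G\subseteq[n]$ have size at least $(1-\varepsilon)n$. Suppose that the $f_i$ with $i\in G$ are convex, with subgradients of norm at most $L$. Let $F$ be their average, and let $w^*$ minimize $F$ over $\mathcal H$. Suppose that $(k+1)\varepsilon\le1/86$ for some $0\le k\le d$, and that for all $w\in\mathcal H$:

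1. $\operatorname{Cov}_G[\nabla f_i(w)]$ has at most $k$ eigenvalues above $\sigma^2$;
2. $\operatorname{Var}_G[f_i(w)-f_i(w^*)]\le b\,(F(w)-F(w^*))+\nu^2$.

Then Taper, with its last step replaced by the selection rule of Appendix B.4, returns $\widehat w$ with
$$F(\widehat w)-F(w^*)=O\big(b(k+1)\varepsilon+\nu\sqrt{(k+1)\varepsilon}+r\sigma\sqrt\varepsilon+\gamma\big).$$
The algorithm does not need to know $k$, $\sigma$, $b$ or $\nu$.

Integrating gradients along the segment from $w^*$ to $w$ verifies condition 2 in two useful cases.

- If $k=0$, it holds with $b=0$ and $\nu=2r\sigma$. This recovers Sever's convex rate.
- It holds with $\nu=0$ if every gradient covariance is at most a matrix $S$ and $F(w)-F(w^*)\ge(w-w^*)^\top S(w-w^*)/b$.

**Concrete Applications.** For support vector machines, [DKK+19] obtain excess hinge loss $O(\varepsilon^{1/4})$ under bounded second moments and anticoncentration. As the spectrum decays faster, our exponent tends to $1$. Our predictor clips the score $\langle\widehat w,x\rangle$, which does not change the classifier.

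**Corollary 2.7.** Let $(X,Y)\in\mathbb R^d\times\{\pm1\}$. Suppose that the $j$th eigenvalue of $\mathbb E XX^\top$ is at most $j^{-2a}$, where $a\ge0$. From $\widetilde O(d/\varepsilon^2)$ corrupted examples, one can compute in polynomial time a clipped linear predictor with either of the following bounds on its expected excess hinge loss.

1. Against all linear predictors of norm at most $r$, the excess is $O\big(\varepsilon+\varepsilon(r/\sqrt\varepsilon)^{1/(1+a)}\big)$.
2. Against every $w^\circ$ such that $\Pr[|\langle w^\circ,X\rangle|\le t\|w^\circ\|]=O(t)$ for all $t>0$, the excess is $O\big(\varepsilon^{(1+2a)/(4+2a)}\big)$.

Part 1 also holds for the logistic loss, with an extra factor $\log(1/\varepsilon)$.

### 2.3 Overview of Taper and its Analysis

Both upper bounds follow from one deterministic statement about Aggregate.

**Definition 2.8.** Vectors $g_1,\dots,g_n$ are *$(k,\sigma)$-regular* if there are a set $J\subseteq[n]$ with $|J|\ge(1-5\varepsilon)n$ and a subspace $V$ of dimension at most $k$ such that
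$$\frac1n\sum_{i\in J}\langle v,g_i\rangle^2\le\sigma^2\quad\text{for every unit vector }v\perp V.$$

**Theorem 2.9 (Imitation).** Let $k\ge1$, $0<\eta\le L$ and $\|g_i\|\le L$ for all $i$. Aggregate runs in time $\operatorname{poly}(n,d,1/\varepsilon,\log(2L/\eta))$ and returns a vector $\widehat g$ of norm at most $L$.

Suppose that its input is $(k,\sigma)$-regular. Then for every set $B$ of at most $\varepsilon n$ indices, there are weights $q\in[0,1]^n$ that vanish on $B$ and satisfy
$$\mathbb E_i(1-q_i)\le43k\varepsilon,\qquad\big\|\widehat g-\mathbb E_i\,q_ig_i\big\|\le3\sigma\sqrt\varepsilon+\eta .$$

One output works for all $B$. The weights $q$ depend on $B$ and appear only in the analysis.

The filtering stage confines the large singular values to a subspace $U$ of dimension at most $4k$. The tapering stage chooses an ellipsoid in $U$ and shrinks the points outside it to its boundary. In coordinates where the ellipsoid is the unit ball, the removed weight has second moment about $\varepsilon$ in every direction, up to a small regularizer. So its total mass is $O(k\varepsilon)$.

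In these coordinates, any $\varepsilon n$ points contribute a vector of length at most $\varepsilon$. We reproduce that vector by changing the weights of the shrunken good points. The change may affect mass $k\varepsilon$, which suggests an error of $\sigma\sqrt{k\varepsilon}$ outside $U$. However, its mean square is at most $\varepsilon$, so the error is only $O(\sigma\sqrt\varepsilon)$. This saving of $\sqrt k$ is what makes the upper bound match the lower bound.

For the lower bound, we use $K$ types of examples, of which a random set of $m$ types is corrupt. One hidden point has zero loss on every good type, and it pays for this with a large loss on the corrupt types. Every oracle answer has a certificate, which is a spread-out distribution over the types. An answer can reveal something only when its certificate nearly avoids the corrupt types. That event has probability $e^{-\Omega(m)}$.

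## 3 Discussion

For convex surrogates of bounded losses, we have identified the error achievable with polynomially many black-box calls, up to a logarithmic factor. Three questions remain.

**The logarithmic gap.** The two bounds differ by a factor $\log Q$ in the term $k\varepsilon$. We do not know the exact tradeoff between calls and error. We also make no claim that Theorem 2.6 is tight.

**Explicit losses.** Theorem 2.5 concerns meta-algorithms, which see the losses only through oracles. It does not exclude better algorithms that use the formula for a particular loss, such as the hinge loss.

**Non-convex models and practice.** Theorem 2.9 applies to the gradients of any model. However, its weights change from step to step, and we use convexity to turn it into a guarantee for training. We have not evaluated Taper experimentally.

## References

[CC23] Z. Chen, Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

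[Che24] Y. Cherapanamjeri. Computing approximate centerpoints in polynomial time. FOCS 2024.

[CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.

[DHPT24] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

[DKK+17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML 2017.

[DKK+19] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. ICML 2019. arXiv:1803.02815.

[DKKLT21] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS 2021.

[DKP20] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS 2020.

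[DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GLZW25] C. Gao, A. Lowy, X. Zhou, S. Wright. Optimal rates for robust stochastic convex optimization. FORC 2025.

[HL19] S. Hopkins, J. Li. How hard is robust mean estimation? COLT 2019.

[HM13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[HT26] S. Hopkins, S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.

[KL93] M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM J. Comput., 1993.

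[LM24] G. Lugosi, S. Mendelson. Multivariate mean estimation with direction-dependent accuracy. JEMS, 2024.

[LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.

[Mar76] R. Maronna. Robust M-estimators of multivariate location and scatter. Ann. Statist., 1976.

[PSBR20] A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. JRSS B, 2020.

[Ser03] R. Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.

[SF11] Z. Svitkina, L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.

[Tyl87] D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist., 1987.

# Appendix

Appendix A collects standard tools, and Appendix B analyzes Taper. Appendix C proves the lower bound. Appendix D treats support vector machines and logistic regression.

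## A Preliminaries

Given $\gamma>0$, let $\rho=\min\{r,\gamma/(3L)\}$ and define the grid $\mathcal N=\mathcal H\cap(\rho/\sqrt d)\mathbb Z^d$. Rounding coordinates toward zero maps each point of $\mathcal H$ to a point of $\mathcal N$ within distance $\rho$. Moreover, $|\mathcal N|\le(1+2r\sqrt d/\rho)^d$.

**Lemma A.1 (Base optimizer).** There is an efficient procedure that queries $O(d^2\log(2+Lr/\gamma))$ points $w_t\in\mathcal N$ and has the following property. Whatever answers $\widehat g_t$ of norm at most $L$ it receives, for every $u\in\mathcal H$ some $t$ satisfies $\langle\widehat g_t,w_t-u\rangle\le\gamma$.

*Proof.* Run the central-cut ellipsoid method starting from $\mathcal H$. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$ [GLS88]. Let $z_t$ be the current center.

- If $z_t\notin\mathcal H$, make a cut that keeps all of $\mathcal H$.
- Otherwise, query the rounding $w_t$ of $z_t$. If $\widehat g_t=0$, stop, since the claim holds. If not, keep the halfspace $\{z:\langle\widehat g_t,z-z_t\rangle\le0\}$.

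After $O(d^2\log(2r/\rho))$ steps, the ellipsoid has less volume than a ball of radius $\rho$. The set $(1-\rho/r)u+(\rho/r)\mathcal H$ is such a ball. It lies in $\mathcal H$, and all its points are within $2\rho$ of $u$. So one of its points $u'$ was discarded at a query step, which means $\langle\widehat g_t,z_t-u'\rangle<0$. Hence $\langle\widehat g_t,w_t-u\rangle\le3L\rho\le\gamma$. ∎

By its regret bound, projected subgradient descent with rounded queries has the same property after $O(1+(Lr/\gamma)^2)$ steps.

The next lemma is of a known type [CSV17, DKP20]. We include a short proof of the form that we need.

**Lemma A.2.** Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with $\mathbb EXX^\top\preceq\sigma^2I$, and let $n\ge d\ln d/\varepsilon$. With probability at least $1-2e^{-\varepsilon n/4}$, there is a set $J$ with $|J|\ge(1-4\varepsilon)n$ and $\frac1n\sum_{i\in J}X_iX_i^\top\preceq5\sigma^2I$.

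*Proof.* The case $\sigma=0$ is trivial, so scale to $\sigma=1$. Put $\kappa=\varepsilon/d$ and scan the points in order. Let $S_t$ be the sum of $X_iX_i^\top$ over the accepted $i\le t$, and set
$$\tau_t=\frac{X_t^\top e^{\kappa S_{t-1}}X_t}{\operatorname{tr}e^{\kappa S_{t-1}}}.$$
Accept $t$ if $\tau_t\le1/\varepsilon$ and $\|X_t\|^2\le d/\varepsilon$. Given the past, $\tau_t$ has mean at most $1$. By Markov's inequality, the conditional probability of rejection is at most $2\varepsilon$.

If adapted variables $Y_t\in[0,1]$ have conditional means at most $\mu$, then $\mathbb Ee^{\sum Y_t}\le e^{(e-1)\mu n}$. Therefore $\Pr[\sum Y_t>2\mu n]\le e^{-\mu n/4}$. Apply this to the rejection indicators and to the variables $\varepsilon\tau_t\mathbf 1\{t\text{ accepted}\}$. With the stated probability, at most $4\varepsilon n$ points are rejected and the accepted scores sum to at most $2n$.

For accepted $t$, we have $e^{\kappa X_tX_t^\top}\preceq I+2\kappa X_tX_t^\top$. By the Golden–Thompson inequality, step $t$ increases $\ln\operatorname{tr}e^{\kappa S}$ by at most $2\kappa\tau_t$. Thus $\kappa\|S_n\|\le\ln d+4\kappa n\le5\kappa n$. ∎

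**Lemma A.3.** Take $n$ real numbers and a set $G$ of at least $(1-\varepsilon)n$ of them. Discard the $t=\lfloor\varepsilon n\rfloor$ largest and the $t$ smallest of the $n$ numbers. The average of the rest differs from the mean of $G$ by at most $O(\sqrt\varepsilon)$ times the standard deviation of $G$.

*Proof.* The $(t+j)$th largest number overall is at most the $j$th largest in $G$. So the trimmed mean is at most the mean of the $n-2t$ largest members of $G$. This subset omits at most a $2\varepsilon$ fraction of $G$, and Cauchy–Schwarz gives the upper bound. The lower bound is symmetric. ∎

## B General Analysis of Taper

We first prove the deterministic guarantee for Aggregate and turn it into a guarantee for optimization. We then show that the regularity condition holds for a corrupted sample.

### B.1 Proof of Theorem 2.9

We need one lemma for each stage.

**Lemma B.1.** The filtering stage ends within $n$ rounds. If the input is $(k,\sigma)$-regular, then the selected weights satisfy $\mathbb E_i\,c_i\langle v,g_i\rangle^2\le3\sigma^2$ for every unit vector $v\perp U$.

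**Lemma B.2.** The tapering stage ends within $O(p\varepsilon^{-2}\log(2L/\eta))$ steps. At that point $2\varepsilon I\preceq M\preceq4\varepsilon I$.

*Proof of Theorem 2.9, assuming the lemmas.* The running time follows from the lemmas. The bound $\|\widehat g\|\le L$ holds because $a_ic_i\in[0,1]$.

Note that $\|x_i\|\le1$, with equality whenever $a_i<1$. Hence
$$\mathbb E_i(1-a_i)\le\operatorname{tr}M\le16k\varepsilon.\tag{1}$$

*Construction of the weights.* Fix $B$ with $|B|\le\varepsilon n$, and put
$$z=\mathbb E_i\,\mathbf 1_{i\in B}\,x_i,\qquad M'=\mathbb E_i\,\mathbf 1_{i\notin B}(1-a_i)x_ix_i^\top+\eta^2AA^\top .$$
Then $\|z\|\le\varepsilon$ and $M'\succeq M-\varepsilon I\succeq\varepsilon I$. So $\theta=(M')^{-1}z$ satisfies
$$\|\theta\|\le1,\qquad\theta^\top M'\theta=\langle\theta,z\rangle\le\varepsilon.\tag{2}$$
Set $q_i=0$ for $i\in B$. For $i\notin B$, set
$$h_i=a_i(1-a_i)\langle\theta,x_i\rangle,\qquad q_i=c_i(a_i+h_i).$$
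Since $|\langle\theta,x_i\rangle|\le1$, we have $a_i^2\le a_i+h_i\le a_i(2-a_i)\le1$. Thus $q_i\in[0,1]$, and $1-q_i\le(1-c_i)+2(1-a_i)$ for $i\notin B$. By (1),
$$\mathbb E_i(1-q_i)\le\varepsilon+10\varepsilon+32k\varepsilon\le43k\varepsilon .$$

Let $\xi_i=a_i$ for $i\in B$ and $\xi_i=-h_i$ for $i\notin B$. Then $\widehat g-\mathbb E_iq_ig_i=\mathbb E_i\,\xi_ic_ig_i$. We bound the two components of this vector separately.

*The component in $U$.* This component is $\mathbb E_i\xi_iy_i$. We have
$$A\,\mathbb E_i\xi_iy_i=z-\mathbb E_i\,\mathbf 1_{i\notin B}(1-a_i)x_ix_i^\top\theta=\eta^2AA^\top\theta .$$
So the component equals $\eta^2A^\top\theta$. By (2), $\eta^2\|A^\top\theta\|^2\le\varepsilon$, and the component has norm at most $\eta$.

*The component orthogonal to $U$.* Using (2) again,
$$\mathbb E_i\xi_i^2\le\varepsilon+\mathbb E_i\,\mathbf 1_{i\notin B}(1-a_i)\langle\theta,x_i\rangle^2\le2\varepsilon .$$
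For a unit vector $v\perp U$, Cauchy–Schwarz, the bound $c_i^2\le c_i$ and Lemma B.1 give
$$\big|\mathbb E_i\,\xi_ic_i\langle v,g_i\rangle\big|\le\sqrt{2\varepsilon}\sqrt{3\sigma^2}\le3\sigma\sqrt\varepsilon .$$
Adding the two bounds completes the proof. ∎

*Proof of Lemma B.1.* Each round sets a positive weight to zero, so there are at most $n$ rounds.

Let $J$ and $V$ be as in Definition 2.8, and consider a round with $\lambda_{4k}>3\sigma^2$. Let $P$ be the $d\times4k$ matrix with columns $u_j/\sqrt{\lambda_j}$. Then $\tau_i=\|P^\top g_i\|^2$ and $\mathbb E_ic_i\tau_i=4k$. Define
$$N=P^\top\big(\mathbb E_i\,\mathbf 1_{i\in J}\,c_ig_ig_i^\top\big)P\preceq I .$$
The subspace $\{\alpha\in\mathbb R^{4k}:P\alpha\perp V\}$ has dimension at least $3k$. On this subspace,
$$\alpha^\top N\alpha\le\sigma^2\|P\alpha\|^2\le\sigma^2\|\alpha\|^2/\lambda_{4k}\le\|\alpha\|^2/3 .$$
Therefore $\mathbb E_i\,\mathbf 1_{i\in J}\,c_i\tau_i=\operatorname{tr}N\le k+3k/3=2k$.

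The weight removed from index $i$ is proportional to $c_i\tau_i$. So this round removes no more weight from $J$ than from its complement.

Now consider the first iterate with $\lambda_{4k}\le3\sigma^2$. It exists because the loop ends with $\lambda_{4k}=0$. The complement of $J$ has mass at most $5\varepsilon$, so this iterate satisfies $\mathbb E_i(1-c_i)\le10\varepsilon$. Hence the selected iterate also has $\lambda_{4k}\le3\sigma^2$. This bounds its second moment on $U^\perp$. ∎

*Proof of Lemma B.2.* Let $\psi(s)=s+e^{-s}-1$ for $s\ge0$, and let $\psi(s)=0$ for $s\in[-\infty,0]$. Its derivative takes values in $[0,1]$ and is $1$-Lipschitz. Also, $\psi'(\ln\|Ay_i\|)=1-a_i$. We use the potential
$$\Phi(A)=\mathbb E_i\,\psi(\ln\|Ay_i\|)+\frac{\eta^2}2\|A\|_F^2-3\varepsilon\ln|\det A| .$$

*Each step decreases $\Phi$.* Let $A_t=(I+(e^t-1)vv^\top)A$. For $y_i\ne0$, put $\pi_i=\langle v,Ay_i\rangle^2/\|Ay_i\|^2$. Then
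$$\ln\|A_ty_i\|=\ln\|Ay_i\|+\tfrac12\ln(1-\pi_i+\pi_ie^{2t}).$$
As a function of $t$, this has first derivative in $[0,1]$ and second derivative in $[0,1/2]$. So the first term of $\Phi(A_t)$ has a $3/2$-Lipschitz derivative. At $t=0$, that derivative equals $\mathbb E_i(1-a_i)\langle v,x_i\rangle^2$.

Put $\zeta=\eta^2\|A^\top v\|^2\le\mu$. The second term of $\Phi$ changes by $\zeta(e^{2t}-1)/2$, which is at most $\zeta t+2\zeta t^2$ for $|t|\le1/4$. The third term changes by $-3\varepsilon t$. Altogether,
$$\Phi(A_t)\le\Phi(A)+t(\mu-3\varepsilon)+t^2(1+2\mu).$$
Write $D=|\mu-3\varepsilon|>\varepsilon$. Then $\varepsilon(1+2\mu)\le\varepsilon(2+2D)\le4D$. The step therefore lowers $\Phi$ by at least $\varepsilon D/8-\varepsilon D/16\ge\varepsilon^2/16$.

*The range of $\Phi$ is bounded.* Initially, $\Phi(I/L)\le p/2+3\varepsilon p\ln L$. For every $x>0$ we have $3\varepsilon\ln x\le x^2/2$. Applying this to the singular values of $\eta A$ gives $\Phi(A)\ge3\varepsilon p\ln\eta$ for every invertible $A$. The bound on the number of steps follows. ∎

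### B.2 From Gradients to Losses

**Proposition B.3.** Let $|B|\le\varepsilon n$. Suppose that every $f_i$ with $i\notin B$ is convex, with subgradients of norm at most $L$. For every $u\in\mathcal H$ and every $1\le k\le d+1$, there is a point $w\in W$ with the following property. If the vectors $g_i$ at $w$ are $(k,\sigma)$-regular, then there are weights $q\in[0,1]^n$, vanishing on $B$, such that
$$\mathbb E_i(1-q_i)\le43k\varepsilon,\qquad\mathbb E_i\,q_i\big(f_i(w)-f_i(u)\big)\le6r\sigma\sqrt\varepsilon+2\gamma .$$

*Proof.* Consider the run with parameter $k$. Lemma A.1 gives a query $w$ whose answer satisfies $\langle\widehat g,w-u\rangle\le\gamma$. Take $q$ from Theorem 2.9. These weights are nonnegative and supported on convex functions, so
$$\mathbb E_i\,q_i\big(f_i(w)-f_i(u)\big)\le\langle\mathbb E_iq_ig_i,\,w-u\rangle\le\gamma+2r(3\sigma\sqrt\varepsilon+\eta).$$
Finally, $2r\eta\le\gamma$. ∎

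### B.3 Proof of Theorem 2.4

Let $B$ be the set of overwritten indices. We define two events that depend only on the clean sample.

For $w\in\mathcal N$ and $0\le k\le d$, let $V$ be the span of $\mathbb E\nabla f(w)$ and the top $k$ eigenvectors of $\operatorname{Cov}[\nabla f(w)]$. The projection of $\nabla f(w)$ onto $V^\perp$ has second moment matrix at most $\sigma_{k+1}(w)^2I$. The first event is that the conclusion of Lemma A.2 holds for these projections, for all such $w$ and $k$. Removing $B$ from each set $J$, we obtain:

**(a)** At every $w\in\mathcal N$ and for every $k$, the observed vectors $g_i$ are $(k+1,\sqrt5\,\sigma_{k+1}(w))$-regular.

The second event is that the clean average of the clipped losses is within $\varepsilon$ of $R(w)$ for all $w\in\mathcal N$. Corruption changes this average by at most $\varepsilon$, so we obtain:

**(b)** $|\widehat R(w)-R(w)|\le2\varepsilon$ for every $w\in\mathcal N$.

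By Lemma A.2 and Hoeffding's inequality, the probability that either event fails is at most
$$2(d+1)|\mathcal N|e^{-\varepsilon n/4}+2|\mathcal N|e^{-2\varepsilon^2n}.$$
Our choice of $n$ makes this at most $\varepsilon$. The events cover the whole grid, so it does not matter that the queries depend on the sample and on the adversary.

Assume that both events hold. Let $u$ attain $\mathrm{OPT}$, and let $F_n$ be the average loss of the $n$ clean draws at $u$. Fix $k$, and apply Proposition B.3 with parameter $k+1$ to obtain $w$ and $q$.

The clean losses are nonnegative, and $q$ vanishes on $B$. So $\mathbb E_iq_if_i(u)\le F_n$. Since clipped values lie in $[0,1]$,
$$\widehat R(w)\le\mathbb E_i(1-q_i)+\mathbb E_iq_if_i(w)\le F_n+45(k+1)\varepsilon+14r\sigma_{k+1}(w)\sqrt\varepsilon.\tag{3}$$
By (b) and the choice of $\widehat w$, we have $R(\widehat w)\le\widehat R(w)+2\varepsilon$.

Now take expectations. We have $F_n\ge0$ and $\mathbb EF_n=\mathrm{OPT}$, and the failure event contributes at most $\varepsilon$. Thus
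$$\mathbb E\,R(\widehat w)\le\mathrm{OPT}+48(k+1)\varepsilon+14r\sigma_{k+1}\sqrt\varepsilon .$$
Minimizing over $k$ proves the error bound. The bounds on calls and running time follow from Lemma A.1 and Theorem 2.9. ∎

Statement (b) also justifies the claim about exhaustive search. The function $R$ is $L$-Lipschitz, so $\min_{\mathcal N}R\le\mathrm{OPT}+\varepsilon$. When (b) holds, the minimizer of $\widehat R$ over all of $\mathcal N$ has clipped risk at most $\mathrm{OPT}+5\varepsilon$.

**Remark B.4.** Inequality (3) uses the spectrum only at $w$. Suppose that $\|\nabla f(w)\|^2=O(\min\{f(w),1\})$, as for the Huberized hinge loss on unit vectors. Taking traces gives $\sigma_{k+1}(w)^2=O(R(w)/(k+1))$. The last term of (3) is then at most $R(w)/2+O(r^2\varepsilon/(k+1))$. Choosing $k=\min\{d,\lfloor r\rfloor\}$ gives $\mathbb ER(\widehat w)\le2\,\mathrm{OPT}+O((1+r)\varepsilon)$, which is the classical margin rate.

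### B.4 Proof of Theorem 2.6

The selection rule is as follows. For $w,w'\in W$, let $T(w,w')$ be the trimmed mean of the numbers $f_i(w)-f_i(w')$, as in Lemma A.3. Return the point $\widehat w\in W$ that minimizes $\max_{w'\in W}T(\widehat w,w')$.

Write $X(w)=F(w)-F(w^*)\ge0$ and $\delta=43(k+1)\varepsilon\le1/2$.

*The list contains a good point.* By condition 1, the vectors $g_i$ at every point are $(k+1,\sigma)$-regular. Indeed, take $J=G$, and let $V$ be spanned by the mean of the good gradients and the top $k$ eigenvectors of their covariance.

Apply Proposition B.3 with $u=w^*$ and $B=[n]\setminus G$, obtaining $w$ and $q$. Put $D_i=f_i(w)-f_i(w^*)$. Since $\sum_{i\in G}(D_i-X(w))=0$, Cauchy–Schwarz and condition 2 give
$$\mathbb E_iq_iD_i=X(w)\,\mathbb E_iq_i-\mathbb E_i\,\mathbf 1_{i\in G}(1-q_i)(D_i-X(w))\ge\frac{X(w)}2-\sqrt{\delta\big(bX(w)+\nu^2\big)} .$$
The square root is at most $X(w)/4+b\delta+\nu\sqrt\delta$. Hence
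$$X(w)\le4\big(6r\sigma\sqrt\varepsilon+2\gamma+b\delta+\nu\sqrt\delta\big).\tag{4}$$

*The rule selects a good point.* For $w_1,w_2\in W$, the standard deviation of $f_i(w_1)-f_i(w_2)$ over $G$ is at most $\sqrt{bX(w_1)}+\sqrt{bX(w_2)}+2\nu$. By Lemma A.3 and the AM–GM inequality,
$$\big|T(w_1,w_2)-X(w_1)+X(w_2)\big|\le\frac{X(w_1)+X(w_2)}2+\kappa,\qquad\kappa=O(b\varepsilon+\nu\sqrt\varepsilon).$$
So $\max_{w'}T(w,w')\le\frac32X(w)+\kappa$. By the selection rule, $T(\widehat w,w)$ obeys the same upper bound. On the other hand, $T(\widehat w,w)\ge\frac12X(\widehat w)-\frac32X(w)-\kappa$. Therefore $X(\widehat w)\le6X(w)+4\kappa$, and (4) completes the proof. ∎

## C The Lower Bound: Proof of Theorem 2.5

**Parameters.** Put $D=\min\{1,\Delta_m\}\ge8\varepsilon$, and set
$$K=\Big\lfloor\frac{Dm}{2\varepsilon}\Big\rfloor,\qquad\pi=\frac\varepsilon{8m},\qquad s=\frac{2K}{r\sqrt m}.$$
Then $K\ge4m$ and $D/4\le K\varepsilon/m\le D/2$. In particular, $K\pi\le1$. We also have $K\le d$, because $\Delta_m\le d\varepsilon/m$. Taking $k=K-1$ in the definition of $\Delta_m$ gives
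$$r\sigma_K\sqrt\varepsilon\ge D/2\ge K\varepsilon/m.\tag{5}$$

**The losses.** View $\mathbb R^K$ as the first $K$ coordinates of $\mathbb R^d$. For a set $S\subseteq[K]$ of size $m$, let
$$Z=\Big\{z\in[0,2/K]^K:\sum_jz_j=1\Big\},\qquad Z_S=\Big\{z\in Z:\sum_{j\in S}z_j\ge\frac m{2K}\Big\}.$$
The uniform vector belongs to $Z_S$. Define
$$\phi(w)=\max_{z\in Z}\,(1-s\langle z,w\rangle)_+,\qquad\phi_S(w)=\max_{z\in Z_S}\,(1-s\langle z,w\rangle)_+\le\phi(w).$$
An example of *type $0$* has loss $\phi_S(w)$. An example of *type $j\in[K]$* has loss $\phi_S(w)+s|w_j|$. All types use the same subgradient of $\phi_S$, specified below, and type $j$ adds $s\operatorname{sign}(w_j)e_j$ to it.

The distribution $p_S^*$ gives probability $\pi$ to each type $j\in[K]\setminus S$. It gives the remaining probability to type $0$.

**The instance is admissible.** The losses are convex and nonnegative, and their subgradients have norm at most $2s\le4d/r$. The common term does not contribute to the gradient covariance. So that covariance has rank at most $K$, and its norm is at most
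$$\pi s^2=\frac{\varepsilon K^2}{2r^2m^2}\le\sigma_K^2$$
by (5). Thus Assumption 2.2 holds.

The point $w^*=\frac{2K}{ms}\mathbf 1_S$ has norm $r$. It satisfies $s\langle z,w^*\rangle\ge1$ for every $z\in Z_S$, and it vanishes outside $S$. Hence $\mathrm{OPT}=0$.

**The adversary.** Draw types $t_1,\dots,t_n$ independently, giving probability $\pi$ to each $j\in[K]$ and the remaining probability to $0$. Their law does not depend on $S$. Changing each $t_i\in S$ to $0$ produces an i.i.d. sample from $p_S^*$.

Given the clean sample, the adversary draws $(t_i)$ from its conditional law under this coupling. It installs these types if doing so takes at most $\varepsilon n$ changes. The expected number of changes is $nm\pi=\varepsilon n/8$. So the adversary succeeds with probability at least $7/8$.

**Oracle answers.** The *reference instance* has the same types $(t_i)$, with $\phi$ in place of $\phi_S$. For each possible call, we fix an answer for the reference instance and a *certificate* $z\in Z$. We show that the same answer is valid for the true instance whenever $z\in Z_S$.

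For an evaluation call at $w$, let $z$ minimize $\langle z,w\rangle$ over $Z$. Use the subgradient $-sz$ if $\phi(w)>0$, and zero otherwise. If $z\in Z_S$, then $\phi_S(w)=\phi(w)$, and the same vector is a subgradient of $\phi_S$.

For a learner call, the reference objective has the form $\Lambda\phi+\widetilde h$. Here $\Lambda\ge0$, and $\widetilde h$ is a continuous convex function that does not involve $S$. We can write
$$\phi(w)=\max\big\{\alpha-s\langle\alpha z,w\rangle:\alpha\in[0,1],\ z\in Z\big\}.$$
The pairs $(\alpha,\alpha z)$ form a compact convex set. By the minimax theorem, there are a point $w^\circ$ and an affine function $\ell(w)=\alpha(1-s\langle z,w\rangle)$ such that $w^\circ$ minimizes $\Lambda\ell+\widetilde h$ and $\Lambda\ell(w^\circ)=\Lambda\phi(w^\circ)$. Then $w^\circ$ minimizes the reference objective. We answer $w^\circ$, with certificate $z$.

If $z\in Z_S$, then $\ell\le\phi_S\le\phi$. So for every $w\in\mathcal H$,
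$$(\Lambda\phi_S+\widetilde h)(w)\ge(\Lambda\ell+\widetilde h)(w)\ge(\Lambda\phi+\widetilde h)(w^\circ)\ge(\Lambda\phi_S+\widetilde h)(w^\circ).$$
Thus $w^\circ$ is also a valid answer for the true instance.

We let the true oracles return the reference answer whenever its certificate lies in $Z_S$. Otherwise they return any fixed valid answer, using a subgradient of $\phi_S$ of norm at most $s$.

**The hidden set stays hidden.** Choose $S$ uniformly at random. For fixed $z\in Z$, the numbers $Kz_j/2$ lie in $[0,1]$ and have mean $1/2$. The event $z\notin Z_S$ says that their average over $S$ is below $1/4$. By Hoeffding's inequality for sampling without replacement [Hoe63],
$$\Pr_S[z\notin Z_S]\le e^{-m/8}.$$

Fix the types and the algorithm's randomness, and run the algorithm on the reference instance. Add one evaluation call at its output $\widehat w$. This produces at most $Q+1$ certificates, none of which depends on $S$. They all lie in $Z_S$ with probability at least $1-(Q+1)e^{-m/8}\ge7/8$.

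So with probability at least $3/4$, the adversary succeeds, the true run equals the reference run, and $\phi_S(\widehat w)=\phi(\widehat w)$.

**The output has large risk.** On this event there are two cases.

- Suppose that at least $K/2$ indices $j\in[K]$ have $s\widehat w_j\le1/2$. The uniform distribution on these indices belongs to $Z$, so $\phi_S(\widehat w)=\phi(\widehat w)\ge1/2$. Hence $R(\widehat w)\ge1/2$.
- Otherwise, at least $K/2-m\ge K/4$ types outside $S$ have loss at least $1/2$. Hence
$$R(\widehat w)\ge\frac{K\pi}8=\frac{K\varepsilon}{64m}\ge\frac D{256}.$$

In both cases $R(\widehat w)\ge D/256$. By averaging, some fixed $S$ gives this bound with probability at least $3/4$. ∎

## D Applications: Proof of Corollary 2.7

Replace by zero the loss of each example with $\|X\|>\sqrt{d/\varepsilon}$. Since $\mathbb E\|X\|^2\le d$, this affects at most $\varepsilon$ of the clean distribution. It does not increase $\mathrm{OPT}$, and it changes every clipped risk by at most $\varepsilon$. We may therefore take $L=\sqrt{d/\varepsilon}$.

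For both losses, the gradient is $X$ times a scalar in $[-1,1]$. Its covariance is at most $\mathbb EXX^\top$, so Assumption 2.2 holds with $\sigma_j=j^{-a}$. Choosing $k=\min\{d,\lfloor(r/\sqrt\varepsilon)^{1/(1+a)}\rfloor\}$ gives
$$\Delta\le2\varepsilon(r/\sqrt\varepsilon)^{1/(1+a)}.\tag{6}$$

### D.1 Support Vector Machines

Let $f(w)=(1-Y\langle w,X\rangle)_+$. The score clipped to $[-1,1]$ has hinge loss exactly $\min\{f(w),2\}$. Applying Theorem 2.4 to $f/2$ and using (6) proves part 1.

For part 2, take $r=\varepsilon^{-(1+2a)/(4+2a)}$. If $\|w^\circ\|>r$, let $w'=rw^\circ/\|w^\circ\|$. The hinge loss of $w'$ exceeds that of $w^\circ$ only when $0<Y\langle w',X\rangle<1$, and then by at most $1$. This event has probability $O(1/r)$. So in every case, the best risk in $\mathcal H$ is at most that of $w^\circ$ plus $O(1/r)$. For our choice of $r$, the right side of (6) equals $2/r$, and $\varepsilon\le1/r$. Part 2 now follows from part 1. ∎

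### D.2 Logistic Regression

Let $f(w)=\ln(1+e^{-Y\langle w,X\rangle})$ and $\beta=\ln(1/\varepsilon)$. Clip the score to $[-\beta,\beta]$. The resulting loss is at most $\beta+1$. It exceeds $f(w)$ only when $Y\langle w,X\rangle>\beta$, and in that case it is at most $e^{-\beta}=\varepsilon$. So it is always at most $\min\{f(w),\beta+1\}+\varepsilon$. Applying Theorem 2.4 to $f/(\beta+1)$ and using (6) gives the claimed bound. ∎
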